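# An Elementary Proof of Mesh- and Domain-Independent Spectral Bounds for the Preconditioned Schrödinger Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_1\ge0$ and let $V_2$ be bounded. Liu and Zhang proved that conforming Galerkin discretizations of $(-\Delta+V_1)^{-1}(-\Delta+V_1+V_2)$ have a spectrum clustered at $1$, and a bounded condition number when $-\Delta+V_1+V_2>0$. Their bounds are independent of the mesh for bounded $V_1$ on a bounded domain, and also of the domain for locally bounded confining $V_1$. We give a short proof of these results and of the accompanying convergence statements. It consists of the Poincaré inequality on a cube, basic Hilbert space geometry, and dimension counting. No compact embedding theorem, spectral theorem for compact operators, min-max principle, or spectral approximation theory is invoked. One argument covers both settings, and it bounds the number of outliers by twice the number of cubes that meet an explicit set.

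**Key words.** Schrödinger operator, preconditioned conjugate gradient method, spectral clustering, Poincaré inequality

**AMS subject classifications.** 65F08, 65N30, 35P15

## 1. Introduction

Preconditioning an elliptic operator by a simpler one with the same principal part is a classical way to obtain fast, mesh-independent convergence of the preconditioned conjugate gradient (PCG) method [1, 7, 14]. Liu and Zhang [9] precondition $-\Delta+V_1+V_2$ by $-\Delta+V_1$, which a tensor-product solver inverts quickly when $V_1$ is separable. For $V_1\ge0$ and bounded $V_2$, they explain the observed iteration counts by two theorems on conforming discretizations.

The first [9, Theorem 3.4] concerns bounded $V_1$ on a bounded domain. It gives norm convergence, convergence of eigenvalues with multiplicity, clustering uniformly in the mesh, and, for positive $-\Delta+V_1+V_2$, a uniform and convergent condition number. The second [9, Theorem 3.5] makes the clustering and condition number bounds independent of the domain when $V_1$ is locally bounded and confining.

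In this paper, we derive both results (Theorems 3.3 and 3.4) from one observation. Tile $\mathbb R^d$ by small cubes. On all but finitely many of them, $|V_2|$ is a small multiple of $V_1$. On the others, the Poincaré inequality controls $\int|V_2|u^2$ by a small multiple of $\int|\nabla u|^2$, up to the mean of $u$. Thus finitely many means control the perturbation, and the cubes depend on neither the mesh nor the truncation of the domain. Table 1 shows what this replaces.

*Table 1. Tools used for each conclusion.*

| Conclusion | In [9] | Here |
|---|---|---|
| Norm convergence | Rellich–Kondrachov theorem, covering argument | Lemma 3.1 |
| Clustering | Spectral theorem for compact operators, singular value inequalities | Lemma 3.1, dimension count |
| Eigenvalue convergence | Osborn's theory [10] | Lemma 3.2, dimension count |
| Condition number | Min-max principle, eigenvalue convergence | Lemma 3.2, density |
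| Domain independence | Compact resolvent theorem, min-max principle, singular values of the embedding | Extension by zero |

Among related work, the closest general framework is that of compact-equivalent operators, due to Axelsson and Karátson [1]; see [6] for a recent development. It rests on compact operator theory and variational characterizations of singular values. Ter Elst and Monniaux [5] deduce eigenvalue convergence from norm convergence in a few lines, given the spectral theorem and the max-min principle. Our proof needs none of these inputs.

The individual devices below are classical. Cutting into cubes is Courant's Neumann bracketing [11, Section XIII.15]. Lemma 3.1 is a weighted form of Friedrichs' inequality with finitely many functionals, which underlies a standard proof of Rellich's theorem [4, Chapter VII]. Cell means are also used for Schrödinger eigenvalue bounds in [8]. Lemma 3.2 is a case of the closed range lemma of F. Riesz [12]. The orthogonality step for norm convergence is in the spirit of the Aubin–Nitsche argument [3], and the dimension counts are those behind the min-max principle. Our contribution is to apply these devices directly to the weight $|V_2|$, so that the intermediate theory and the separate treatment of confining potentials become unnecessary.

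Section 2 fixes the setting, and Section 3 contains the proofs. Section 4 concludes. Appendix A recalls the proof of the Poincaré inequality on a cube.

## 2. The preconditioned operator

All functions are real, and eigenvalues are counted with multiplicity. We work under either of the two assumptions of [9].

**Assumption I** (bounded domain). $\Omega\subset\mathbb R^d$ is bounded and open, $V_1,V_2\in L^\infty(\Omega)$, and $V_1\ge0$.

**Assumption II** (confining potential). $\Omega=\mathbb R^d$, $V_2\in L^\infty(\mathbb R^d)$, $0\le V_1\in L^\infty_{\rm loc}(\mathbb R^d)$, and $V_1(x)\to\infty$ as $|x|\to\infty$.

Functions on $\Omega$ are extended by zero to $\mathbb R^d$. We fix $\beta>0$ with $|V_2|\le\beta$ a.e.

**Definition 2.1** (Energy space). Let $H=\{u\in H^1_0(\Omega):\int V_1u^2<\infty\}$, and set
$$
\langle u,v\rangle_A=\int(\nabla u\cdot\nabla v+V_1uv),\qquad
b(u,v)=\int V_2uv,\qquad
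[u]^2=\int|V_2|u^2 .
$$

The $A$-norm controls the $L^2$ norm. Indeed, choose $\rho>0$ with $V_1\ge1$ a.e. in $\Omega\cap\{|x_1|\ge\rho\}$, and let $\phi(x)=\max(-\rho,\min(\rho,x_1))$. Integration by parts gives
$$
\|u\|_{L^2}^2=-2\int\phi\,u\,\partial_1u+\int_{|x_1|\ge\rho}u^2\le(2\rho+1)\|u\|_{L^2}\|u\|_A .
$$
Hence $(H,\langle\cdot,\cdot\rangle_A)$ is a Hilbert space, equal to $H^1_0(\Omega)$ under Assumption I. With $C=(2\rho+1)\sqrt\beta$,
$$
\|u\|_{L^2}\le(2\rho+1)\|u\|_A,\qquad |b(u,v)|\le[u][v],\qquad [u]\le C\|u\|_A. \tag{2.1}
$$
Orthogonality, weak convergence and operator norms always refer to $\langle\cdot,\cdot\rangle_A$.

**Definition 2.2** (Preconditioned operators). For a nonzero closed subspace $X\subset H$, define the bounded self-adjoint operators $K_X$ and $T_X=I+K_X$ on $X$ by
$$
\langle K_Xu,v\rangle_A=b(u,v),\qquad u,v\in X .
$$
Write $K,T$ when $X=H$, and $K_h,T_h$ when $X=X_h$ is finite dimensional. Let $\Pi_h$ be the orthogonal projection onto $X_h$, and let $\widetilde K_h=\Pi_hK\Pi_h$.

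Since $\langle T_Xu,v\rangle_A=\langle u,v\rangle_A+b(u,v)$, the operator $T$ is $(-\Delta+V_1)^{-1}(-\Delta+V_1+V_2)$ and $T_h$ is its Galerkin version, exactly as in [9]. The definition also shows that $\widetilde K_h$ equals $K_h$ on $X_h$ and vanishes on $X_h^\perp$.

All the $T_X$ have the same Rayleigh quotient,
$$
q(u)=1+\frac{b(u,u)}{\|u\|_A^2},\qquad u\ne0 .
$$
The hypothesis $-\Delta+V_1+V_2>0$ means that $q(u)>0$ for every nonzero $u\in H$; we do not assume a uniform lower bound. The condition number is then
$$
\kappa(T_X)=\sup\nolimits_Xq\,\big/\,\inf\nolimits_Xq. \tag{2.2}
$$

The statements about $h\to0$ use the approximation property
$$
\|v-\Pi_hv\|_A\to0\quad\text{as }h\to0,\qquad\text{for every }v\in H. \tag{2.3}
$$
This is the standard property of conforming finite element spaces on a bounded domain [3], and it is also what [9] uses. The spaces need not be nested.

## 3. Spectrum of the preconditioned operator

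### 3.1. Two lemmas

We use the Poincaré inequality on a cube $Q$ of side $\ell$ (Appendix A):
$$
\int_Qu^2\le\frac{\ell^2}{\pi^2}\int_Q|\nabla u|^2+\ell^{-d}\Big(\int_Qu\Big)^2,\qquad u\in H^1(Q). \tag{3.1}
$$
For $\eta>0$, tile $\mathbb R^d$ by a grid of cubes of side $\ell=\pi\sqrt{\eta/\beta}$. Let $Q_1,\dots,Q_{N(\eta)}$ be those that meet
$$
D_\eta=\{x\in\Omega:|V_2(x)|>\eta V_1(x)\}
$$
in positive measure. There are finitely many: $\Omega$ is bounded under Assumption I, and $V_1<\beta/\eta$ a.e. on $D_\eta$ under Assumption II.

**Lemma 3.1** (Control by finitely many means). *Under Assumption I or II:*

*(a) For every $\eta>0$ and $u\in H$,*
$$
[u]^2\le\eta\|u\|_A^2+\beta\ell^{-d}\sum_{j=1}^{N(\eta)}\Big(\int_{Q_j}u\Big)^2. \tag{3.2}
$$

*(b) If $\|u_n\|_A\le1$ and $u_n\rightharpoonup0$, then $[u_n]\to0$.*

*Proof.* (a) On each $Q_j$, use $|V_2|\le\beta$ and (3.1), noting that $\beta\ell^2/\pi^2=\eta$. On every other cube, use $|V_2|\le\eta V_1$. Sum over all cubes.

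(b) By (2.1), each $u\mapsto\int_{Q_j}u$ is continuous on $H$, so $\int_{Q_j}u_n\to0$. Then (3.2) gives $\limsup[u_n]^2\le\eta$ for every $\eta>0$. ∎

**Lemma 3.2** (Gap). *Under Assumption I or II, let $\mu\ne0$ be real and let $E=\ker(K-\mu)$, possibly $\{0\}$. There is $\gamma\in(0,|\mu|]$ such that $\|(K-\mu)u\|_A\ge\gamma\|u\|_A$ for all $u\in E^\perp$.*

*Proof.* Otherwise there are unit vectors $u_n\in E^\perp$ with $(K-\mu)u_n\to0$. For $v=e+(K-\mu)w$ with $e\in E$ and $w\in H$,
$$
\langle u_n,v\rangle_A=\langle(K-\mu)u_n,w\rangle_A\to0 .
$$
Such $v$ are dense, because the orthogonal complement of the range of $K-\mu$ is $E$. So $u_n\rightharpoonup0$, and Lemma 3.1(b) gives $b(u_n,u_n)\to0$. But $b(u_n,u_n)=\langle Ku_n,u_n\rangle_A\to\mu\ne0$, a contradiction. ∎

### 3.2. Independence of the mesh and of the domain

Under Assumption I, the next theorem contains [9, Theorem 3.4].

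**Theorem 3.3** (Convergence, clustering and conditioning). *Under Assumption I or II, let $X\subset H$ be any nonzero closed subspace, and let $X_h\subset H$ be nonzero finite-dimensional subspaces.*

*(i) **Norm convergence.** If (2.3) holds, then $\delta_h:=\|\widetilde K_h-K\|\to0$.*

*(ii) **Clustering and spectral convergence.** For every $\epsilon>0$, $T_X$ has at most*
$$
M(\epsilon)=2N(\epsilon/2)
$$
*eigenvalues outside $(1-\epsilon,1+\epsilon)$. If (2.3) holds and $\mu\ne0$ is an eigenvalue of $K$ of multiplicity $m$, take $\gamma$ from Lemma 3.2. Then, for all small $h$, exactly $m$ eigenvalues of $K_h$ lie within $\gamma/2$ of $\mu$, and all of these lie within $\delta_h$ of $\mu$.*

*(iii) **Condition number.** If $-\Delta+V_1+V_2>0$, then $\kappa(T_X)\le\kappa(T)<\infty$. If (2.3) also holds, then $\kappa(T_h)\to\kappa(T)$.*

*Proof. Part (i).* Take any $h_n\to0$ and any unit vectors $u_n$, and put $w_n=u_n-\Pi_{h_n}u_n$. Then $\|w_n\|_A\le1$, and for every $v\in H$,
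$$
|\langle w_n,v\rangle_A|=|\langle u_n,v-\Pi_{h_n}v\rangle_A|\le\|v-\Pi_{h_n}v\|_A\to0 .
$$
Lemma 3.1(b) gives $[w_n]\to0$. Therefore $\sigma_h:=\sup_{\|u\|_A=1}[u-\Pi_hu]\to0$. Since
$$
\langle(K-\widetilde K_h)u,v\rangle_A=b(u-\Pi_hu,v)+b(\Pi_hu,v-\Pi_hv),
$$
(2.1) yields $\delta_h\le2C\sigma_h\to0$.

*Part (ii): Clustering.* Let $S_\pm$ be the linear span of the eigenvectors of $K_X$ whose eigenvalues $\lambda$ satisfy $\pm\lambda\ge\epsilon$. Eigenspaces are mutually orthogonal, so
$$
\epsilon\|u\|_A^2\le\pm b(u,u)\le[u]^2,\qquad u\in S_\pm .
$$
Take $\eta=\epsilon/2$. If $u\in S_\pm$ has mean zero on every $Q_j$, then (3.2) gives $[u]^2\le\frac\epsilon2\|u\|_A^2$, so $u=0$. Thus $u\mapsto(\int_{Q_j}u)_j$ is injective on each of $S_+$ and $S_-$, and $\dim S_\pm\le N(\epsilon/2)$.

*Convergence.* Let $E=\ker(K-\mu)$. Its dimension $m$ is finite by the bound just proved. Let $h$ be so small that $\delta_h<\gamma/2$, and let $r$ be either $\delta_h$ or $\gamma/2$. In both cases $\delta_h\le r<\gamma-\delta_h$, and so $r<|\mu|$.

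Let $S$ be the span of the eigenvectors of $K_h$ with eigenvalues in $[\mu-r,\mu+r]$. For $u\ne0$,
$$
\|(\widetilde K_h-\mu)u\|_A\ 
\begin{cases}
\le r\|u\|_A & \text{if }u\in S\text{ or }u\in E,\\[2pt]
> r\|u\|_A & \text{if }u\in S^\perp\text{ or }u\in E^\perp .
\end{cases}
$$
For $S$ and $S^\perp$, this follows by diagonalizing $K_h$, since $\widetilde K_h=0$ on $X_h^\perp$ and $|\mu|>r$. For $E$ and $E^\perp$, it follows from $\|\widetilde K_h-K\|=\delta_h$ and Lemma 3.2.

Hence $S\cap E^\perp=\{0\}$ and $E\cap S^\perp=\{0\}$. The orthogonal projections $S\to E$ and $E\to S$ are therefore injective, so $\dim S=m$. The two choices of $r$ give the claim.

*Part (iii).* By (2.1), $q\le1+C^2$. Since $q>0$, the operator $T=K+1$ has trivial kernel, and Lemma 3.2 with $\mu=-1$ gives $\|Tu\|_A\ge\gamma\|u\|_A$ on $H$. The Cauchy–Schwarz inequality for the positive form $\langle T\cdot,\cdot\rangle_A$, applied to $u$ and $Tu$, gives
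$$
\|Tu\|_A^4\le\langle Tu,u\rangle_A\,\|T\|\,\|Tu\|_A^2 .
$$
So $q\ge\gamma^2/\|T\|$, and $\kappa(T)<\infty$. Restricting $q$ to $X$ can only lower its supremum and raise its infimum, so $\kappa(T_X)\le\kappa(T)$ by (2.2).

Under (2.3), $q(\Pi_hu)\to q(u)$ for each $u\ne0$. Hence $\sup_{X_h}q\to\sup_Hq$ and $\inf_{X_h}q\to\inf_Hq>0$, which gives $\kappa(T_h)\to\kappa(T)$. ∎

The second result, [9, Theorem 3.5], is now a special case.

**Theorem 3.4** (Domain independence). *Under Assumption II, let $\Omega_L=(-L,L)^d$, and let $T_{h,L}$ be the preconditioned operator on a nonzero finite-dimensional space $X_h\subset H^1_0(\Omega_L)$. For every $\epsilon>0$, $T_{h,L}$ has at most $2N(\epsilon/2)$ eigenvalues outside $(1-\epsilon,1+\epsilon)$. If $-\Delta+V_1+V_2>0$ on $\mathbb R^d$, then $\kappa(T_{h,L})\le\kappa(T)<\infty$. Here $N$ and $T$ are defined on $\mathbb R^d$, so neither bound depends on $h$ or $L$.*

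*Proof.* Since $V_1$ is locally bounded, extension by zero makes $X_h$ a subspace of $H$. It preserves $\langle\cdot,\cdot\rangle_A$ and $b$, so $T_{h,L}=T_{X_h}$. Apply Theorem 3.3(ii) and (iii) with $X=X_h$. ∎

**Remark 3.5** (Number of outliers in a harmonic trap). Let $V_1=|x|^2$ on $\mathbb R^d$. Up to a null set, $D_\eta$ lies in the ball of radius $\sqrt{\beta/\eta}$, so
$$
M(\epsilon)\le2\Big(\frac{4\beta}{\pi\epsilon}+2\Big)^d .
$$
The proof in [9] counts the eigenvalues $\Lambda_n$ of $-\Delta+V_1$ with $\Lambda_n\le\|V_2\|_{L^\infty}^2/(\Lambda_1\epsilon^2)$, which gives order $\epsilon^{-2d}$ here. The exponent $d$ cannot be lowered in Theorem 3.3(ii). Indeed, for $V_2\equiv\beta$, the Hermite functions are eigenvectors of $K$ with eigenvalues $\beta/(2k_1+\dots+2k_d+d)$, $k\in\mathbb N_0^d$, and the number of these exceeding $\epsilon$ is of order $\epsilon^{-d}$.

## 4. Concluding remarks

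Under the assumptions of [9], we obtained both of its theorems from the single inequality (3.2). This inequality supplies the needed compactness in an explicit form, and the only operators we diagonalize are finite dimensional. As in [9], the theorems concern Galerkin forms with exact integration and do not account for Gauss–Lobatto quadrature. Their bounds on outliers and conditioning are the inputs to the usual PCG estimates [2, 13].

## Appendix A. The Poincaré inequality on a cube

Let $Q=(0,\ell)^d$. Let $u_k$, $k\in\mathbb N_0^d$, be the coefficients of $u\in H^1(Q)$ in the orthonormal basis of $L^2(Q)$ obtained by normalizing $\prod_i\cos(\pi k_ix_i/\ell)$.

For fixed $i$ and $k_i\ge1$, replace the $i$th cosine by a sine. The resulting functions are orthonormal and vanish on the two faces normal to the $x_i$-axis. Integration by parts shows that the corresponding coefficients of $\partial_iu$ are $-\pi k_iu_k/\ell$. Bessel's inequality, summed over $i$, and Parseval's identity give
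$$
\frac{\ell^2}{\pi^2}\int_Q|\nabla u|^2\ge\sum_k|k|^2u_k^2\ge\sum_{k\ne0}u_k^2=\int_Qu^2-\ell^{-d}\Big(\int_Qu\Big)^2,
$$
which is (3.1).
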